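# On the Cost of a Linear Objective in Barrier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear objective can be made linear by adding one variable and one constraint. This is known to improve the first Newton direction after the barrier parameter is reduced. We ask what it does to the number of Newton steps. For strictly convex quadratic programs with nonnegativity constraints, bounded condition number, and parameter reductions by a bounded factor, we determine this number on every instance, up to constants independent of the dimension. Let $D$ be the distance between the old and new barrier minimizers, divided by the square root of the old parameter. With the best possible step lengths, recentering takes $\Theta(1+D^2)$ steps after the reformulation, but only $O(1+D)$ before it. For separable problems in $n$ variables the two counts can be $\Theta(n)$ and $O(\log n)$. Giving the new barrier term the weight $n$ removes the quadratic term. We also prove a lower bound for feasible primal-dual methods without second-order corrections, on convex quadratic programs with general linear inequality constraints.

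## 1 Introduction

Our subject is the Newton barrier method for the problem

$$\min f(x)\qquad\text{subject to}\qquad x\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is strongly convex and twice continuously differentiable. The main case is

$$f(x)=\tfrac12x^TQx+q^Tx. \tag{2}$$

Let $x(\mu)$ be the minimizer of

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^n\ln x_i. \tag{3}$$

Having approximated $x(\mu)$, the method chooses $\mu_+=(1-\theta)\mu$ with $\theta\in(0,1)$. It then *recenters*, by taking Newton steps for $P(\cdot;\mu_+)$ until it is close to $x(\mu_+)$.

The first of these steps is in general a poor one (M. H. Wright [14]). Jarre and Wright [7, 16] showed that nondegenerate problems with a linear objective behave better. As $\mu\downarrow0$, the first direction becomes exact, and nearly the whole step to $x(\mu_+)$ is feasible. S. J. Wright [15] obtained superlinear convergence on this basis. To use these results, one rewrites (1) as

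$$\min t\qquad\text{subject to}\qquad t\ge f(x),\quad x\ge0, \tag{4}$$

with the barrier function

$$\hat P(x,t;\mu)=t-\omega\mu\ln(t-f(x))-\mu\sum_{i=1}^n\ln x_i. \tag{5}$$

The usual choice is $\omega=1$, but we allow any weight $\omega\ge1$. The minimizer of (5) is $(x(\mu),f(x(\mu))+\omega\mu)$, so both formulations have the same central path in $x$.

For a given problem and a given $\mu$, how does the passage from (1) to (4) change the number of steps needed to recenter? The following example suggests that it may increase that number.

- **Example:** Take $n$ copies of the second variable in the example of [7]:

$$\min\ \tfrac12\sum_{i=1}^n(x_i-1)^2\qquad\text{subject to}\qquad x\ge0. \tag{6}$$

Its reformulation satisfies all the assumptions of [7], and $x_i(\mu)=\frac12(1+\sqrt{1+4\mu})$. Let $\omega=1$, start on the central path, and take a Newton step of length $\beta\mu_+/\mu$. According to [7], the desirable value is $\beta=1$. The slack in the new constraint becomes

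$$\mu-\beta(\mu-\mu_+)-\frac{n\beta^2(\mu-\mu_+)^2}{2(1+4\mu)}.$$

For $\mu=10^{-2}$ and $\mu_+=10^{-3}$, the slack vanishes at $\beta\approx1.11$ when $n=1$, at $\beta\approx0.15$ when $n=10^4$, and at $\beta\approx0.016$ when $n=10^6$. The direction is accurate, but a single slack must absorb the curvature of all $n$ terms.

We show that later steps cannot make up for this loss. Put

$$D=\|x(\mu)-x(\mu_+)\|/\sqrt\mu. \tag{7}$$

Suppose that $f$ is quadratic with $I\preceq Q\preceq LI$, and that $\mu_+\ge\rho\mu$ for a fixed $\rho\in(0,1)$. With optimal step lengths, recentering takes $\Theta(1+D^2)$ steps for (4) with $\omega=1$, and $O(1+D)$ steps for (1). Up to a constant factor, therefore, the extra variable at least squares the number of steps on every such problem. The lower bound allows arbitrary real step lengths, and it extends to nonquadratic $f$ with the same Hessian bounds. For quadratic $f$, the weight $\omega=n$ removes the quadratic term.

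For quadratic $f$ and $\theta\le\frac12$, the theory of self-concordance bounds the number of damped Newton steps by $O(1+n\theta^2)$ in both formulations (see [10] and [3, §11.5]), so it does not separate them. Dvurechensky and Nesterov [5] find a square-root relation, up to a logarithm, between upper bounds for path following and for damped Newton steps on one function. Lower bounds are known for specially constructed linear programs [1, 13]. They are also known instance by instance for methods confined to short steps or to a neighborhood of the central path [2, 11]. Goulart and Chen [6] report computational gains from keeping a quadratic objective, and point to reduced fill-in as a cause. We know of no published proof that the reformulation increases the number of Newton steps. The idea of weighting a constraint on the objective value by the number of other constraints is due to Renegar [12].

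Throughout, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)^T$, and $X=\operatorname{diag}(x)$. The constants in $O$, $\Omega$, and $\Theta$ depend only on $L$, $\rho$, and the tolerance $\eta$ defined below. They do not depend on $n$, $q$, $\mu$, or $\omega$.

## 2 Assumptions and Basic Facts

In Sections 2 and 3 we assume that

$$I\preceq\nabla^2f(x)\preceq LI\qquad\text{for all }x. \tag{8}$$

The lower constant is normalized to 1 by scaling $x$, so $L$ bounds the condition number. We make no assumption of strict complementarity.

For a strictly feasible point of (4), define the scaled slack

$$\tau=(t-f(x))/\omega>0.$$

We first express the Newton step for $\hat P(\cdot;\mu_+)$ in terms of $x$ and $\tau$. The gradient is

$$\partial_t\hat P=1-\frac{\mu_+}{\tau},\qquad \nabla_x\hat P=\frac{\mu_+}{\tau}\nabla f(x)-\mu_+X^{-1}e.$$

Let $(\delta x,\delta t)$ be the Newton direction, and put $\delta\tau=(\delta t-\nabla f(x)^T\delta x)/\omega$. The Newton equations are

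$$\frac{\mu_+}{\tau^2}\delta\tau=\frac{\mu_+}{\tau}-1,\qquad
\frac{\mu_+}{\tau}\left(\nabla^2f(x)+\tau X^{-2}\right)\delta x-\frac{\mu_+}{\tau^2}\delta\tau\,\nabla f(x)=-\nabla_x\hat P.$$

Substitute the first equation into the second. For a step of length $\alpha$, with $\beta=\alpha\tau/\mu_+$, we obtain

$$x_+=x+\beta d,\qquad \left(\nabla^2f(x)+\tau X^{-2}\right)d=-\nabla P(x;\mu_+), \tag{9a}$$

$$\tau_+=\tau+\beta(\mu_+-\tau)-\frac1\omega\left[f(x_+)-f(x)-\nabla f(x)^T(x_+-x)\right]. \tag{9b}$$

On the central path, $\tau=\mu$ and $d=(\mu_+-\mu)x'(\mu)$ for every $\omega$. Thus the slack keeps the old parameter in the Hessian, as in the modified step of Conn, Gould, and Toint [4].

Newton's method for the original function $P(\cdot;\mu_+)$ is also of the form (9), with $\omega=\infty$ and $\tau\equiv\mu_+$. We use this convention to treat both formulations together.

Fix $\eta\in(0,\frac12]$. A strictly feasible point is *$\mu$-centered* if

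$$\|\nabla P(x;\mu)\|\le\eta\sqrt\mu,\qquad |\tau-\mu|\le\eta\mu, \tag{10}$$

where the second condition is omitted when $\omega=\infty$. In the notation $w=\nabla P/\mu$ of [7], the first condition reads $\|w\|\le\eta\mu^{-1/2}$. By strong convexity, it implies $\|x-x(\mu)\|\le\eta\sqrt\mu$.

Given a $\mu$-centered starting point, let $N_\omega$ be the least positive number of steps (9) that lead to a $\mu_+$-centered point. The minimum is taken over all real step lengths that keep the iterates strictly feasible. Our bounds hold for every $\mu$-centered starting point.

Dividing $x$ by $\sqrt\mu$, and $f$, $t$, and the barrier parameters by $\mu$, preserves (7)–(10). In the proofs we may therefore take

$$\mu=1,\qquad\mu_+=1-\theta.$$

With this normalization, define

$$a=x(1),\qquad\psi(x)=\Big(\sum_{i=1}^n\min(x_i,1/x_i)^2\Big)^{1/2}.$$

The function $\psi$ has Lipschitz constant 1 on the positive orthant, and $\psi\le\sqrt n$. The next lemma relates $\psi$ to $D$. It also shows that $d$ is long at every point near the old minimizer.

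**Lemma 2.1** *Let $\mu=1$. Then*

$$\frac{\theta\psi(a)}{5\sqrt2\,L}\le D\le\sqrt2\,L\,\theta\psi(a). \tag{11}$$

*Moreover, for all $x>0$ and $\tau\in(0,2]$, the vector $d$ of (9a) satisfies*

$$\|x-a\|+\|d\|\ge\frac{\theta\psi(a)}{5\sqrt2\,L}\ge\frac{D}{10L^2}. \tag{12}$$

*Proof.* Let $\lambda=\nabla f(a)$, so that $a_i\lambda_i=1$. Put $u=x(\mu_+)-a$ and $v=\nabla f(x(\mu_+))-\lambda$. Define

$$(\tilde u_i,\tilde v_i)=\begin{cases}(-\theta a_i,0)&\text{if }a_i\le\lambda_i,\\(0,-\theta\lambda_i)&\text{otherwise.}\end{cases}$$

Then $\tilde u^T\tilde v=0$ and $\|(\tilde u,\tilde v)\|=\theta\psi(a)$. The pairs $(a_i+u_i,\lambda_i+v_i)$ and $(a_i+\tilde u_i,\lambda_i+\tilde v_i)$ are both positive with product $\mu_+$. Hence $(u_i-\tilde u_i)(v_i-\tilde v_i)\le0$. Using (8), we obtain

$$\|u\|^2\le u^Tv\le u^T\tilde v+v^T\tilde u\le\sqrt2\,L\|u\|\,\theta\psi(a).$$

This is the upper bound in (11), and it gives the second inequality in (12).

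Now put $y=\nabla f(x)+\nabla^2f(x)d$. Multiplying row $i$ of the linear system in (9a) by $x_i$ gives

$$x_iy_i+\tau d_i/x_i=1-\theta.$$

Suppose that $|x_i-a_i|$, $|y_i-\lambda_i|$, and $|d_i|$ were all at most $(\theta/5)\min(a_i,\lambda_i)$. The left side would then be at least

$$(1-\theta/5)^2-\frac{2\theta/5}{1-\theta/5}\ge1-\frac{9\theta}{10},$$

which is a contradiction. So for each $i$ one of the three quantities exceeds this bound. Since $\|y-\lambda\|\le L(\|x-a\|+\|d\|)$, summing over $i$ yields

$$\frac{\theta^2\psi(a)^2}{25}\le\|x-a\|^2+\|d\|^2+\|y-\lambda\|^2\le2L^2(\|x-a\|+\|d\|)^2.$$

This proves the first inequality in (12). Applying it at $x=x(\mu_+)$, where $d=0$, gives the lower bound in (11). ∎

## 3 Number of Newton Steps

We begin with the lower bound. By (9b), a step consumes slack in proportion to the square of its length. Slack is restored only through the term $\beta(\mu_+-\tau)$, and by (12) a short step has a very small $\beta$.

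**Theorem 3.1** *Assume (8), and let $1\le\omega<\infty$, $0<\mu_+<\mu$, and $D\ge20L^2$. Start from a $\mu$-centered point and take Newton steps for $\hat P(\cdot;\mu_+)$, with any real step lengths that preserve strict feasibility. Then*

$$\|x^k-x(\mu)\|\le\frac{\|x(\mu_+)-x(\mu)\|}{20L^2}\qquad\text{for all }k\le\frac{D^2}{12800L^4\omega}.$$

*In particular, $N_\omega>D^2/(12800L^4\omega)$.*

*Proof.* Take $\mu=1$, and put $\Delta=D/(20L^2)\ge1$ and $h_j=\|x^{j+1}-x^j\|$. We prove by induction that

$$\|x^k-a\|\le\Delta\quad\text{and}\quad\tau_k\le2\qquad\text{for }k\le\Delta^2/(32\omega). \tag{13}$$

By (10), we have $\|x^0-a\|\le\Delta/2$ and $\tau_0\le3/2$.

Suppose that both inequalities in (13) hold for all $j<k$. For these $j$, (12) gives $\|d^j\|\ge\Delta$, so $|\beta_j|\le h_j/\Delta$. Also $|\mu_+-\tau_j|\le2$, and the bracket in (9b) is at least $h_j^2/2$. Therefore

$$\tau_{j+1}\le\tau_j+\frac{2h_j}{\Delta}-\frac{h_j^2}{2\omega}\le\tau_j+\frac{4\omega}{\Delta^2}-\frac{h_j^2}{4\omega}.$$

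Summing over $j<k$, we find

$$\tau_k+\frac1{4\omega}\sum_{j<k}h_j^2\le\frac32+\frac{4\omega k}{\Delta^2}\le2.$$

Thus $\tau_k\le2$. Since $\tau_k>0$, we also have $\sum_{j<k}h_j^2\le8\omega$, and hence

$$\|x^k-x^0\|\le\sum_{j<k}h_j\le\sqrt{8\omega k}\le\Delta/2.$$

This completes the induction. All the iterates in (13) lie at distance at least $19D/20>\eta$ from $x(\mu_+)$, so none is $\mu_+$-centered. ∎

The iterates in Theorem 3.1 have covered at most a twentieth of the distance to $x(\mu_+)$. A looser stopping test therefore does not help.

We now construct step lengths that give upper bounds. For the rest of this section, $f$ is the quadratic (2), $\mu_+\ge\rho\mu$, and $1\le\omega\le\infty$. We again normalize $\mu=1$. The letter $C$ denotes constants that depend only on $L$ and $\rho$.

The slack $\tau$ is disturbed by curvature, so we measure progress by an auxiliary parameter $\pi\in[\mu_+,1]$. It starts at 1 and is updated together with (9) by

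$$\pi_+=\pi-\gamma s,\qquad\text{where}\quad s=\pi-\mu_+,\quad\kappa=\pi/\tau,\quad\gamma=\kappa\beta. \tag{14}$$

Define

$$r=\nabla P(x;\pi),\qquad\|r\|_*=(r^TQ^{-1}r)^{1/2},\qquad g=s\psi(x),\qquad M=\|r\|_*+g.$$

Their values at $(x_+,\pi_+)$ carry the subscript $+$. We shall maintain

$$\rho/2\le\tau\le3/2. \tag{15}$$

This condition holds initially, and it implies $2\rho/3\le\kappa\le2/\rho$.

**Lemma 3.2** *There are constants $c_0>0$ and $C_0\ge1$, depending only on $L$ and $\rho$, with the following property. Suppose that (15) holds, $0<\gamma\le1$, and $\beta(M+s)\le c_0$. Then $x_+>0$, and with $p=x_+-x$ we have*

$$\|p\|\le C_0\beta M, \tag{16a}$$

$$\|r_+\|_*\le\max(|1-\beta|,|1-\gamma|)\,\|r\|_*+C_0\beta g+C_0\beta^2M(M+s), \tag{16b}$$

$$g_+\le(1-\gamma)g+C_0\beta sM. \tag{16c}$$

*Proof.* Let $K=\kappa Q+\pi X^{-2}$, so that $\|K^{-1}\|\le1/\kappa$. Since $\nabla P(x;\mu_+)=r+sX^{-1}e$, equation (9a) becomes

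$$Kp=-\gamma(r+sX^{-1}e). \tag{17}$$

Put $(u_i,v_i)=(x_i/\pi,0)$ if $x_i<1$, and $(u_i,v_i)=(0,1/x_i)$ otherwise. Then $X^{-1}e=Ku-\kappa Qu+v$, with $\|u\|\le\psi(x)/\rho$ and $\|v\|\le\psi(x)$. Hence

$$\|K^{-1}X^{-1}e\|\le C\psi(x). \tag{18}$$

Now (16a) follows from (17) and (18). Inequality (16c) follows from (16a), the relation $s_+=(1-\gamma)s$, and the Lipschitz property of $\psi$.

For (16b), define

$$\ell=\kappa Qp+\gamma r=-\gamma sX^{-1}e-\pi X^{-2}p,$$

where the two expressions agree by (17). The first expression gives $\|\ell\|\le C\beta M$. Let $z_i=p_i/x_i$. If $x_i\ge1$, then $|z_i|\le|p_i|$. If $x_i<1$, the second expression gives $\pi|z_i|\le\gamma s+|\ell_i|$. In both cases

$$|z_i|\le C\beta(M+s)\le\tfrac12,$$

provided that $c_0$ is small enough. Thus $x_+>0$.

Direct calculation shows that

$$\frac{\pi_+}{x_i+p_i}-\frac{\pi}{x_i}=\frac{\ell_i}{1+z_i}.$$

It follows that

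$$r_+=r+Qp-\ell+\varepsilon=(1-\gamma)r+(1-\kappa)Qp+\varepsilon,$$

where $\varepsilon_i=\ell_iz_i/(1+z_i)$ and $\|\varepsilon\|\le C\beta^2M(M+s)$. Substituting for $p$ from (17), we obtain

$$r_+=Tr-\gamma(1-\kappa)s\,QK^{-1}X^{-1}e+\varepsilon,\qquad T=(1-\gamma)I-\gamma(1-\kappa)QK^{-1}.$$

By (18), the middle term in $r_+$ has norm at most $C\beta g$. Since $0\prec Q^{1/2}K^{-1}Q^{1/2}\preceq I/\kappa$, the symmetric matrix $Q^{-1/2}TQ^{1/2}$ has its eigenvalues between $1-\gamma$ and $1-\gamma/\kappa=1-\beta$. This bounds $\|Tr\|_*$ and proves (16b). ∎

We combine these estimates in one potential function. Put $\nu=2\rho/3$, $B_1=2C_0/\nu$, and $B_2=B_1C_0/\nu$, and define

$$U=\|r\|_*+B_1g,\qquad E=U\exp(B_2s).$$

Then $M\le U\le E\le CM$. At the starting point, (10) and (11) give

$$E\le C(1+\theta\psi(a))\le C(1+D). \tag{19}$$

Suppose that (15) holds and that

$$0<\beta\le\frac{c_1}{1+E},\qquad c_1=\min\Big(c_0,\frac\rho2,\frac{\nu}{4C_0}\Big). \tag{20}$$

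Then Lemma 3.2 applies, and both $1-\beta$ and $1-\gamma$ lie in $[0,1-\nu\beta]$. The last two terms of (16b) are at most $\nu\beta U/2$ and $\nu\beta U/4$, respectively. Adding $B_1$ times (16c) to (16b), we find

$$U_+\le(1-\nu\beta/4+B_1C_0\beta s)\,U\le U\exp(-\nu\beta/4+B_1C_0\beta s).$$

Since $s_+\le s-\nu\beta s$, the choice of $B_2$ yields

$$E_+\le E\exp(-\rho\beta/6). \tag{21}$$

We now use the step length rule

$$\beta=\frac{c_2}{1+E+E^2/\omega},\qquad c_2=\min\Big(c_1,\frac{\rho}{LC_0^2}\Big). \tag{22}$$

It satisfies (20). By (9b) and (16a),

$$\tau_+=(1-\beta)\tau+\beta\mu_+-\zeta,\qquad 0\le\zeta\le\frac{LC_0^2\beta^2E^2}{2\omega}\le\frac{\beta\rho}{2}. \tag{23}$$

Hence (15) is preserved, and all iterates are strictly feasible.

By (21) and (22), at most $C(1+2^j+4^j/\omega)$ iterates have $E\in(2^{j-1},2^j]$. Summing over $j\ge1$ and using (19), we reach $E\le1$ within $C(1+D+D^2/\omega)$ steps.

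From then on $\beta\ge c_2/3$. Both $E$ and $s$ decrease geometrically, and (23) gives

$$|\tau_+-\mu_+|\le(1-c_2/3)|\tau-\mu_+|+CE^2.$$

For any $\epsilon\in(0,1)$, the three quantities $E$, $s$, and $|\tau-\mu_+|$ are therefore at most $\epsilon$ after a number of further steps that depends only on $L$, $\rho$, and $\epsilon$.

We finish with one step having $\gamma=1$, that is, $\beta=\tau/\pi\le3/(2\rho)$. This step gives $\pi_+=\mu_+$. For small $\epsilon$, Lemma 3.2 and (9b) show that $x_+>0$ and

$$\|\nabla P(x_+;\mu_+)\|\le C\epsilon,\qquad|\tau_+-\mu_+|\le C\epsilon.$$

If $\epsilon$ is chosen so that also $C\epsilon\le\eta\rho$, the new point is $\mu_+$-centered. The total number of steps is $O(1+D+D^2/\omega)$.

When $Q$ is diagonal, longer steps are possible. Equation (9a) splits into $n$ scalar equations with common values of $\tau$, $\pi$, and $\beta$. The proofs of Lemma 3.2 and (21) use only the bounds (15) on $\tau$, not its update, so they apply to each coordinate separately. Let $E_i$ be the potential of coordinate $i$, and let $\tilde E=(\sum_iE_i^2)^{1/2}$. Then $\tilde E\le E\le2\tilde E$. Initially $|r_i|\le\frac12$ and $\min(x_i,1/x_i)\le1$, so every $E_i$ is at most a constant $C_1$. Choose

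$$\beta=\frac{c_2}{1+C_1+\tilde E^2/\omega}.$$

Each $E_i$ then satisfies (21), and so remains at most $C_1$. Also $\|p\|\le C_0\beta\tilde E$, so (23) holds with $\tilde E$ in place of $E$. Now at most $C(1+4^j/\omega)$ iterates have $\tilde E\in(2^{j-1},2^j]$. After $C(\ln(2+D)+D^2/\omega)$ steps we have $E\le2$, and the previous procedure finishes in $O(1)$ more.

Finally, the bound $N_\omega\ge D^2/(12800L^4\omega)$ of Theorem 3.1 also holds when $D<20L^2$, because $N_\omega\ge1$. We have now proved the following theorem.

**Theorem 3.3** *Let $f$ be the quadratic (2) with $I\preceq Q\preceq LI$. Let $\rho\mu\le\mu_+<\mu$ and $1\le\omega\le\infty$. Then, from every $\mu$-centered point,*

$$N_\omega=\Omega(1+D^2/\omega)\qquad\text{and}\qquad N_\omega=O(1+D+D^2/\omega).$$

*In particular, the usual reformulation and the original problem satisfy*

$$N_1=\Theta(1+D^2),\qquad N_\infty=O(1+D),\qquad N_1=\Omega(N_\infty^2).$$

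*If $Q$ is diagonal, then $N_\omega=O(\ln(2+D)+D^2/\omega)$.*

Since $D^2=O(n)$ by (11), the choice $\omega=n$ gives the same upper bounds as the original formulation. It also keeps the accurate first direction, because (9a) does not involve $\omega$.

Lemma 2.1 expresses $D$ through data at the old minimizer. With $x=x(\mu)$ and the multiplier estimates $\lambda_i=\mu/x_i$, it turns Theorem 3.3 into

$$N_1=\Theta\Big(1+\theta^2\sum_{i=1}^n\min\Big(\frac{x_i}{\lambda_i},\frac{\lambda_i}{x_i}\Big)\Big). \tag{24}$$

Roughly, the sum counts the constraints that are not yet clearly active or clearly inactive. Under strict complementarity it tends to zero with $\mu$, in agreement with [7].

Smaller reductions of $\mu$ do not remove the loss. Consider a run with parameters $\mu_0>\dots>\mu_J$, where $\mu_{j+1}=(1-\theta_j)\mu_j\ge\rho\mu_j$. Suppose that it starts at a centered point and recenters after each reduction, using at least one step. If $q=0$, then $x(\mu)=\sqrt\mu\,x(1)$ and $x(1)^TQx(1)=n$, so reduction $j$ has $D^2=\Theta(n\theta_j^2)$. Moreover,

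$$1+n\theta_j^2\ge2\sqrt n\,\theta_j\ge2\rho\sqrt n\,\ln(\mu_j/\mu_{j+1}).$$

With $\omega=1$, every such run therefore takes $\Omega(\sqrt n\,\ln(\mu_0/\mu_J))$ steps. By contrast, for diagonal $Q$ and $\mu_{j+1}=\rho\mu_j$, the original formulation needs only $O(\ln(2+n)\ln(\mu_0/\mu_J))$ steps.

## 4 Behavior of the Primal-Dual Directions

The same mechanism restricts primal-dual steps, and here no bound on the condition number is needed. Let $f$ be given by (2) with $Q\succeq0$, and write $\|p\|_Q^2=p^TQp$. Replace the bounds $x\ge0$ by $m$ linear constraints $y=A^Tx-b\ge0$. We assume $Q+AA^T\succ0$, so that the Newton direction is defined, and we allow any finite $\omega>0$.

With $\Lambda=\operatorname{diag}(\lambda)$, the central path of the reformulated problem satisfies

$$\lambda_0=1,\qquad\lambda_0\nabla f(x)=A\lambda,\qquad\Lambda y=\mu e,\qquad\lambda_0\tau=\mu. \tag{25}$$

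We consider *feasible* iterates, which satisfy the first two equations and have $y>0$, $\lambda>0$, and $\tau>0$. Define the duality measure

$$\mu_k=\frac{(\lambda^k)^Ty^k+2\omega\tau_k}{m+2\omega}.$$

Iteration $k$ applies Newton's method to (25) with target $\mu=\sigma_k\mu_k$. This gives $\delta\lambda_0=0$ and

$$Q\,\delta x=A\,\delta\lambda,\qquad\Lambda A^T\delta x+Y\delta\lambda=\sigma_k\mu_ke-\Lambda y,\qquad\delta\tau=\sigma_k\mu_k-\tau, \tag{26}$$

where $Y=\operatorname{diag}(y)$ and $\delta\tau$ is defined as in Section 2. All variables move with the same step length $\alpha_k$. The first two equations in (26) are those of the original quadratic program. For a given target, then, the extra variable leaves $(\delta x,\delta\lambda)$ unchanged and only restricts the step.

The second-order cone formulation produces the same iterates. To see this, write $Q=R^TR$, $S=\operatorname{diag}(1,-I)$, and

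$$u=\left(\frac{t-q^Tx+1}{\sqrt2},\ \frac{t-q^Tx-1}{\sqrt2},\ Rx\right).$$

Then $u^TSu=2\omega\tau$, and $t\ge f(x)$ means that $u$ lies in the cone. For the dual vector $v=Su$, conic dual feasibility reduces to $\nabla f(x)=A\lambda$, and the conic duality gap is $(m+2\omega)\mu_k$. Every automorphism $W$ of the cone makes $W^TSW$ a positive multiple of $S$. For the Jordan product $(u_0,\bar u)\circ(v_0,\bar v)=(u^Tv,\ u_0\bar v+v_0\bar u)$, it follows that

$$(Wu)\circ(W^{-T}Su)=(u^TSu,\ 0)\qquad\text{for all }u.$$

On the subspace $v=Su$, which contains the central path, the scaled equation $(Wu)\circ(W^{-T}v)=(2\omega\mu,0)$ is thus the equation $\tau=\mu$. Hence (26), together with $\delta v=S\,\delta u$, solves the conic Newton system for every scaling in the family of [9]. When that system is nonsingular, as it is for the Nesterov–Todd scaling, a conic method started on the central path follows (26).

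**Theorem 4.1** *Let feasible iterates be generated by (26), with $\alpha_k\in[0,1]$ and $0\le\sigma_k\le\bar\sigma\le1$. Assume that $\tau_0\le\mu_0$, as is the case on the central path. Then $\tau_k\le\mu_k$ for all $k$. Moreover, for every $N$, the distance $\hat D=\|x^N-x^0\|_Q/\sqrt{\mu_0}$ satisfies*

$$N\ge\max\left(\frac{\hat D}{\sqrt{2\omega}},\ \frac{(1-\bar\sigma)\hat D^2}{2\omega}\right).$$

*Proof.* Let $h_k=\|x^{k+1}-x^k\|_Q$. From (26) we have $\delta\lambda^TA^T\delta x=\|\delta x\|_Q^2$, and therefore

$$(\lambda^{k+1})^Ty^{k+1}=(1-\alpha_k)(\lambda^k)^Ty^k+m\alpha_k\sigma_k\mu_k+h_k^2,$$

$$\tau_{k+1}=(1-\alpha_k)\tau_k+\alpha_k\sigma_k\mu_k-h_k^2/(2\omega).$$

Hence $\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma_k)\mu_k\le\mu_k$. The difference $\xi_k=\mu_k-\tau_k$ satisfies

$$\xi_{k+1}=(1-\alpha_k)\xi_k+h_k^2/(2\omega).$$

So $\xi_k\ge0$ by induction, while $\xi_k<\mu_k$ because $\tau_k>0$. It follows that $h_k^2\le2\omega\mu_0$, and the triangle inequality gives the first bound.

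For the second bound, sum the recursion to obtain

$$\frac1{2\omega}\sum_{k<N}h_k^2=\xi_N-\xi_0+\sum_{k<N}\alpha_k\xi_k\le\mu_N+\sum_{k<N}\alpha_k\mu_k.$$

Since $(1-\bar\sigma)\alpha_k\mu_k\le\mu_k-\mu_{k+1}$, we have $(1-\bar\sigma)\sum_{k<N}h_k^2\le2\omega\mu_0$. The result now follows from $\mu_0\hat D^2\le N\sum_{k<N}h_k^2$. ∎

For instance, minimize $\frac12\|x\|^2$ subject to $x\ge0$, with $n\ge2$, $\omega=1$, and a central starting point. Here $\lambda=x$, so $n\mu_k\le\|x^k\|^2\le2n\mu_k$. Every eightfold reduction of $\mu_k$ therefore has $\hat D\ge\sqrt n/2$. It takes at least $\sqrt{n/8}$ iterations for any choice of the $\sigma_k\in[0,1]$, and at least $n/16$ iterations if $\sigma_k\le\frac12$. Without the extra variable, a unit step with $\sigma=\frac12$ maps a central point $x$ to the central point $\frac34x$. Four such steps achieve the same reduction for every $n$.

## 5 Discussion

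The slack of the added constraint has two effects. In (9a) it carries the old barrier parameter, which accounts for the accurate direction found in [7]. In (9b) it must absorb the curvature of the whole objective, which accounts for the cost (24). The weight $\omega$ enters only the second equation, so a large weight keeps the benefit and removes this cost.

Our results have several limits. The constants are far from optimal, and we have not tracked their dependence on $\rho$. Theorem 3.3 therefore does not compare the formulations for the very large reductions used in [15]. The upper bounds are proved for the step rules of Section 3, not for an exact line search. We do not know whether $N_\infty=O(1+D)$ is sharp for nondiagonal $Q$.

Theorem 4.1 does not cover infeasible iterates or Mehrotra's corrector [8], both of which are common in software. In the conic formulation that corrector adds $\|\delta x^{\rm aff}\|_Q^2/(2\omega)$ to $\delta\tau$, where $\delta x^{\rm aff}$ is the direction for $\sigma_k=0$. This term acts against the loss of slack on which our proof depends.

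- **Example:** We return to (6), with $\mu\le1$ and $\mu_+=\mu/10$. Here $L=1$. Since $x_i'(\mu)=(1+4\mu)^{-1/2}$, we have $D^2=\Theta(n\mu)$. Theorem 3.3 gives the counts in Table 1. With the usual reformulation, the number of steps is bounded independently of $n$ exactly when $\mu=O(1/n)$. At $\mu=1$ it is of order $n$, while the other two formulations need $O(\ln n)$ steps.

Table 1: Newton steps needed to recenter in problem (6), with optimal step lengths

| Formulation | Number of steps |
|---|---|
| Quadratic objective | $O(\ln(2+n\mu))$ |
| Linear objective, $\omega=1$ | $\Theta(1+n\mu)$ |
| Linear objective, $\omega=n$ | $O(\ln(2+n\mu))$ |

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, arXiv:2206.08810, 2022.

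[3] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *A note on using alternative second-order models for the subproblems arising in barrier function methods for minimization*, Numerische Mathematik, 68 (1994), pp. 17–33.

[5] P. Dvurechensky and Yu. Nesterov, *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022, 2024.

[6] P. J. Goulart and Y. Chen, *Clarabel: An interior-point solver for conic programs with quadratic objectives*, arXiv:2405.12762, 2024.

[7] F. Jarre and S. J. Wright, *On the role of the objective function in barrier methods*, Preprint MCS-P485-1294, Argonne National Laboratory, 1994.

[8] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM Journal on Optimization, 2 (1992), pp. 575–601.

[9] R. D. C. Monteiro and T. Tsuchiya, *Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions*, Mathematical Programming, 88 (2000), pp. 61–83.

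[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] Yu. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Foundations of Computational Mathematics, 2 (2002), pp. 333–361.

[12] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Mathematical Programming, 40 (1988), pp. 59–93.

[13] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research, 62 (1996), pp. 233–252.

[14] M. H. Wright, *Why a pure primal Newton barrier step may be infeasible*, SIAM Journal on Optimization, 5 (1995), pp. 1–12.

[15] S. J. Wright, *On the convergence of the Newton/log-barrier method*, Mathematical Programming, 90 (2001), pp. 71–100.

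[16] S. J. Wright and F. Jarre, *The role of linear objective functions in barrier methods*, Mathematical Programming, 84 (1999), pp. 357–373.
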